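# Two Episodes per Demonstrator Suffice: The Preference Complexity of Imitation Learning from Imperfect Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

A few preference queries can greatly improve imitation learning from imperfect demonstrations. However, existing guarantees require a number of queries that grows with the state space or with a hypothesis class. In this paper, we determine when unlabeled demonstrations remove this dependence. Demonstrators come from an arbitrary population and supply $m$ episodes each. The goal is to come within $\epsilon$ of the mean value of the best $\alpha$ fraction of them. With known dynamics and constant coverability, the minimax number of Bradley-Terry queries, over state spaces of all sizes, is

$$\Theta\Big(\epsilon^{-2}\min_{1\le t\le \lfloor m/2\rfloor} t\,\alpha^{-1/t}\Big).$$

This is infinite for one episode, of order $1/(\alpha\epsilon^2)$ for two, and of order $\log(1/\alpha)/\epsilon^2$ for logarithmically many. The upper bound is attained by **M**oment and **P**reference aided **I**mitation **L**earning (MPIL). It grows linearly with coverability, which is necessary up to logarithmic factors when $\alpha$ is small. MPIL also competes with signed mixtures of demonstrators, which can be far better than every demonstrator.

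## 1. Introduction

Imitation learning (IL) trains a policy from demonstrations instead of a reward function. In practice, demonstrations come from sources of unequal skill and carry no quality labels. Imitating them reproduces the average source, so doing better requires additional supervision.

Pairwise preferences are a convenient form of such supervision. The PAIL algorithm of Cao et al. (2024) uses them to reweight and augment the demonstrations. With 60 queries, it exceeds the best demonstration in most of its locomotion experiments. Its authors explain this by arguing that a reward is easier to learn on the demonstrations than on the whole state space. Their analysis, however, takes the learned reward as given and does not count queries. Two questions therefore remain. Can unlabeled demonstrations make the number of preferences independent of the size of the problem? If so, how many preferences are needed?

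In this paper, we show that the answer depends on the number $m$ of episodes known to come from the same demonstrator. With $m=1$, the number of queries can grow linearly with the number of states, even if half of the demonstrations are optimal. With $m=2$, this dependence disappears. Two episodes from one source reveal the second moment of the demonstrators' occupancy measures. This moment confines every large group of demonstrators to an ellipsoid, over which values can be estimated uniformly from few preferences.

We then determine the optimal number of queries for every $m$ (Table 1). The demonstrators may be arbitrarily many and all different. They need not be separated or identifiable, and the reward needs no structure beyond boundedness.

*Table 1.* Minimax number of preferences, up to constants, at constant coverability.

| Episodes per demonstrator | $1$ | $2$ or $3$ | $4$ or $5$ | $\ge 2\log(1/\alpha)$ |
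|---|---|---|---|---|
| Queries $\times\ \epsilon^2$ | $\infty$ | $1/\alpha$ | $1/\sqrt\alpha$ | $\log(1/\alpha)$ |

## 2. Related Work

**Imitation learning from imperfection.** Earlier methods supplement imperfect demonstrations with confidence scores (Wu et al., 2019), rankings (Brown et al., 2019) or declared suboptimality levels (Kim et al., 2026). Cao et al. (2024) and Saha & Das (2026) combine preferences with adversarial IL, and their bounds are stated in terms of a given learned reward. Pan et al. (2026) use a few expert queries to resolve the ambiguity left by an unsupervised model of the demonstrators.

**Sample complexity of preferences.** Guarantees for preference-based learning scale with the dimension or metric entropy of a function class (Zhu et al., 2023; Sekhari et al., 2023; Zhan et al., 2024). This includes recent results for trajectory-level feedback under state-action coverage (Jia et al., 2025; Ren & Xie, 2026). MPIL pays for the reward class entirely in unlabeled demonstrations.

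**Learning from unreliable sources.** Our problem is a form of semi-verified learning (Charikar et al., 2017). The closest result is that of Meister & Valiant (2018). They recover most of a binary vector from a constant number of verified entries, provided that each source reports more than about $\log_2(1/\alpha)$ entries. Errors of order $\alpha^{-1/q}$ from $q$ moments are familiar in list-decodable estimation (Diakonikolas et al., 2018; 2025). Cross moments of two samples per source are used in meta-learning (Kong et al., 2020). Appendix A gives a closer comparison.

## 3. Preliminaries

**Markov decision process.** We consider a finite episodic MDP with horizon $H$ and known dynamics, which idealizes unlimited reward-free interaction. Let $\mathcal X$ be the set of reachable triples $x=(h,s,a)$. A trajectory $\tau$ has an indicator vector $\mathbf 1_\tau\in\{0,1\}^{\mathcal X}$. A policy $\pi$, possibly history dependent, has occupancy $d^\pi=\mathbb E_\pi\mathbf 1_\tau$.

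For a vector $v$, write $v(h,s)=\sum_a v(h,s,a)$. The occupancies form a polytope $\mathcal O$. Each $\nu\in\mathcal O$ is attained by its Markov policy $\nu(h,s,a)/\nu(h,s)$.

A reward is a vector $f\in[0,1]^{\mathcal X}$ whose return $f(\tau)=\langle f,\mathbf 1_\tau\rangle$ is at most $1$ on every feasible trajectory. Write $V_f^\pi=\langle f,d^\pi\rangle$. The unknown true reward is $r$, and $V^\pi=V_r^\pi$.

**Preferences.** A query is a pair of feasible trajectories $(\tau,\tau')$, chosen adaptively. The teacher prefers $\tau$ with probability $e^{r(\tau)}/(e^{r(\tau)}+e^{r(\tau')})$ (Bradley & Terry, 1952). Answers are independent, including on repeated queries.

**Imperfect demonstrations.** A *population* $\Lambda$ is a finitely supported distribution over policies. A *session* draws a hidden $\pi\sim\Lambda$ and reveals $m$ independent episodes of $\pi$. The learner receives $N$ independent sessions $(\tau_{i,1},\dots,\tau_{i,m})$. The mean value of the best $\alpha$ fraction is

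$$V_\alpha(\Lambda)=\max\big\{\mathbb E_\Lambda[u(\pi)V^\pi] : 0\le u\le 1/\alpha,\ \mathbb E_\Lambda u=1\big\}.$$

If the best demonstrator has probability at least $\alpha$, this is its value, which is the benchmark of Cao et al. (2024).

Following Xie et al. (2023), but summing over steps, the *coverability* of the population is

$$C(\Lambda)=\sum_{x\in\mathcal X}\ \max_{\pi\in\operatorname{supp}\Lambda}d^\pi(x).$$

For $H=1$ it is at most the number of actions, whatever the number of states. It is also at most $H$ times the number of distinct demonstrators.

**Preference complexity.** Let $Q^*(\epsilon,\alpha,m,C)$ be the infimum of all $Q$ with the following property. For every finite MDP there are a number $N$ and a learner such that, for every reward and every $\Lambda$ with $C(\Lambda)\le C$, the learner makes at most $Q$ queries in expectation and returns $\hat\pi$ with $\mathbb EV^{\hat\pi}\ge V_\alpha(\Lambda)-\epsilon$. We write

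$$D_m(\alpha)=\min_{t\in\{1,\dots,\lfloor m/2\rfloor\}}t\,\alpha^{-1/t},\qquad D_1(\alpha)=\infty .$$

## 4. Method

In this section, we present MPIL. Section 4.1 describes the policies it competes with, and Section 4.2 shows how it queries. Section 4.3 gives an algorithm for two episodes that only solves convex programs. Section 4.4 treats any number of episodes and any reward class. Proofs are in Appendix B.

### 4.1. Reweighting of the Demonstrators

Weights on trajectories favor lucky episodes as well as skilled demonstrators. We therefore put the weights on demonstrators, and we allow them to be negative.

**Definition 4.1.** Let $q\ge2$. A policy $\pi^\circ$ has *$q$-leverage at most $B$* if there is a real function $u$ with

$$d^{\pi^\circ}=\mathbb E_\Lambda[u(\pi)d^\pi],\qquad \mathbb E_\Lambda u=1,\qquad \|u\|_{L^{q/(q-1)}(\Lambda)}\le B.$$

The mixture of the best $\alpha$ fraction has value $V_\alpha(\Lambda)$ and $q$-leverage at most $\alpha^{-1/q}$.

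Negative weights reach further. Suppose an episode has $k$ stages, each starting from a fixed state distribution. In each stage, a good routine earns $1/k$ and a bad routine earns $0$. Half of the demonstrators are good in one uniformly chosen stage, and the others are good in none. Every demonstrator has value at most $1/k$. Taking $u=2k$ on the first half and $u=2-2k$ on the second gives the policy of value $1$, with leverage at most $2k$. Thus signed mixtures can combine the good parts of different demonstrations, a difficulty raised by Cao et al. (2024).

### 4.2. Querying on the Learner's Own Rollouts

Fix $\nu\in\mathcal O$ with Markov policy $\beta$. A *probe* of $\nu$ draws two independent rollouts $\tau,\tau'$ of $\beta$ and repeats the query $(\tau,\tau')$ until the answer changes. Let $J$ be the length of the initial run of equal answers. Set $Z=\pm\sum_{k=1}^J1/k$, with the plus sign if that run favors $\tau$. This is inverse binomial sampling (DeGroot, 1959).

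For a vector $v$ vanishing outside the support of $\nu$, define

$$\psi_v(\tau)=\sum_{h=1}^H\left(\frac{v(h,s_h,a_h)}{\nu(h,s_h,a_h)}-\frac{v(h,s_h)}{\nu(h,s_h)}\right).$$

This is linear in $v$, so we also write it as $\langle\phi(\tau),v\rangle$.

**Lemma 4.2.** *A probe uses at most $5$ queries in expectation. If $v$ and $d^\pi$ vanish outside the support of $\nu$, then*

$$\mathbb E[Z\psi_{d^\pi}(\tau)]=V^\pi-V^\beta,\qquad \mathbb E[Z^2\psi_v(\tau)^2]\le6\sum_x\frac{v(x)^2}{\nu(x)}.$$

To choose $\nu$ we use a standard optimal design (compare Amortila et al., 2024). For a nonzero vector $w\ge0$, let $\nu_w$ maximize $\sum_xw(x)\log\nu(x)$ over $\mathcal O$. First-order optimality gives

$$\sum_{x:w(x)>0}\frac{w(x)d(x)}{\nu_w(x)}\le\sum_xw(x)\qquad\text{for all }d\in\mathcal O.\tag{1}$$

### 4.3. Imitation from Two Episodes

**Algorithm 1** MPIL with two episodes

*Input:* $N$ sessions, a leverage bound $B$, and a number of probes $n$.

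1. Let $\hat M$ be the symmetric part of $\frac1N\sum_i\mathbf 1_{\tau_{i,1}}\mathbf 1_{\tau_{i,2}}^\top$.
2. Let $\nu_0$ be the design $\nu_w$ for $w\equiv1$, and set $\tilde M=\hat M+\operatorname{diag}(\nu_0)/|\mathcal X|$.
3. Let $\nu$ minimize $\sum_x\tilde M_{xx}/\nu(x)$ over $\mathcal O$.
4. Make $n$ probes of $\nu$ and form the preference reward $\hat\theta=\frac1n\sum_iZ_i\phi(\tau_i)$.
5. Maximize $\langle\hat\theta,d\rangle$ over $\{d\in\mathcal O:dd^\top\preceq B^2\tilde M\}$. Return the Markov policy of the maximizer, or any policy if this set is empty.

Steps 2, 3 and 5 are convex programs of size polynomial in $|\mathcal X|$.

**Theorem 4.3.** *Algorithm 1 makes at most $5n$ queries in expectation. For every $\pi^\circ$ of $2$-leverage at most $B$,*

$$\mathbb E\big(V^{\pi^\circ}-V^{\hat\pi}\big)_+\le\underbrace{12B\sqrt{C(\Lambda)/n}}_{\text{preference error}}+\underbrace{|\mathcal X|^4/N}_{\text{demonstration error}}.$$

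Hence $O(C/(\alpha\epsilon^2))$ preferences suffice to match the best $\alpha$ fraction. The vector $\hat\theta$ is a poor estimate of the reward, since it vanishes on every state that the probes miss. It is nevertheless accurate along the directions in which demonstrators differ, and Step 5 restricts the policy accordingly. This is a precise version of the explanation offered by Cao et al. (2024).

### 4.4. Imitation from Longer Sessions

Let $q=2t\le m$, and suppose a bound $C\ge C(\Lambda)$ is known. Let $\mathcal F$ be a compact class of rewards containing $r$, possibly the class of all rewards. The general form of MPIL has three steps.

**Imitate the population.** Among populations with coverability at most $C$, choose $\hat\Lambda$ to minimize

$$\operatorname{disc}(\Lambda')=\max_{1\le j\le q}\ \max_{f,f'\in\mathcal F}\left|\mathbb E_{\Lambda'}\big(V_f^\pi-V_{f'}^\pi\big)^j-\frac1N\sum_{i=1}^N\prod_{e=1}^j(f-f')(\tau_{i,e})\right|.$$

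**Query.** Let $w(x)=\max_{\pi\in\operatorname{supp}\hat\Lambda}d^\pi(x)$, and let $\beta$ be the Markov policy of $\nu_w$. Make $2q+1$ groups of $n$ probes of $\nu_w$. For $\pi\in\operatorname{supp}\hat\Lambda$, let $\hat A(\pi)$ be the median of the group means of $Z\psi_{d^\pi}$.

**Optimize against the worst plausible reward.** Return

$$\hat\pi\in\arg\max_\pi\min_{f\in\mathcal F}\big\{V_f^\pi-V_f^\beta+B\operatorname{err}(f)\big\},\tag{2}$$

where $\operatorname{err}(f)$ is the $L^q(\hat\Lambda)$ norm of $\pi\mapsto V_f^\pi-V_f^\beta-\hat A(\pi)$.

**Theorem 4.4.** *MPIL makes at most $25tn$ queries in expectation. For every $\pi^\circ$ of $q$-leverage at most $B$,*

$$\mathbb E\big(V^{\pi^\circ}-V^{\hat\pi}\big)_+\le15B\sqrt{C/n}+2B(2\eta)^{1/q},\qquad \eta=\mathbb E\operatorname{disc}(\Lambda).$$

*Moreover, $\eta\le q\sqrt{(H|\mathcal X|)^q/N}$, and $\eta\le\sqrt{2\log(2q|\mathcal F|^2)/N}$ if $\mathcal F$ is finite.*

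Take $B=\alpha^{-1/q}$, $n=\lceil900B^2C/\epsilon^2\rceil$ and $N$ large, and optimize over $t$. This gives

$$Q^*(\epsilon,\alpha,m,C)=O\big(C\,D_m(\alpha)/\epsilon^2\big).\tag{3}$$

For $t=1$ and finite $\mathcal F$, it suffices to have $N=O(\alpha^{-2}\epsilon^{-4}\log(2|\mathcal F|))$ sessions.

In a continuing task, one long trajectory can serve as a session. Consider a finite average-reward MDP with rewards in $[0,1]$, in which each stationary policy $\pi$ has a unique stationary state-action distribution $d^\pi$. Suppose that, from any starting pair, the pair reached after $T$ steps is within total variation $\zeta$ of $d^\pi$. Define values, coverability and leverage through these distributions.

**Corollary 4.5.** *Suppose each demonstrator is stationary and supplies one trajectory of $qT+1$ steps, and the teacher compares segments of length one. Then Theorem 4.4 holds with $H=1$ and with $2q\zeta$ added to both bounds on $\eta$.*

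## 5. Lower Bounds

We now answer three questions. **Q1:** Is the second episode necessary? **Q2:** Is $D_m(\alpha)$ the right rate? **Q3:** Must it be multiplied by the coverability? Both theorems below hold for $H=1$, even if the learner knows the exact distribution of a session.

### 5.1. The Number of Episodes

**Theorem 5.1.** *Let $\alpha,\epsilon\le1/4$ and $C\ge2$. Then*

$$Q^*(\epsilon,\alpha,m,C)\ge\frac{D_m(\alpha)}{1408\,\epsilon^2}.$$

*For $m=1$, there is an MDP with $b$ states and two actions that requires $b/(16\epsilon^2)$ queries, even with two equally likely demonstrators of which one is optimal.*

Together with (3), this answers **Q1** and **Q2**. For every fixed $C\ge2$,

$$Q^*(\epsilon,\alpha,m,C)=\Theta\big(D_m(\alpha)/\epsilon^2\big),$$

uniformly in $m$ and in $\alpha,\epsilon\le1/4$. In particular, $2t+1$ episodes give the same rate as $2t$.

### 5.2. The Coverability

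**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $C\ge2$ and $t=\lfloor m/2\rfloor\ge1$. If $\alpha^{1/t}\le c/\log^2C$ and $\epsilon\le c/\log C$, then*

$$Q^*(\epsilon,\alpha,m,C)\ge\frac{c\,C\,\alpha^{-1/t}}{\epsilon^2\log^4C}.$$

This answers **Q3**. In the stated range $t=O(\log(1/\alpha))$, and (3) is tight up to a factor $O(t\log^4C)$. The proof hides one broadly skilled demonstrator among many narrow ones, whose contributions cancel its effect on the session distribution exactly.

## 6. Discussion and Future Work

We determined how many preferences are needed to match the best part of an unlabeled population of demonstrators. The results suggest that demonstration datasets should record which episodes share a source. Pooling the episodes can turn a constant query cost into one proportional to the number of states.

Our guarantees concern MPIL rather than PAIL itself. They assume known dynamics, bounded returns and a Bradley-Terry teacher, and they need many unlabeled sessions. The algorithm of Section 4.4 is not computationally efficient. The optimal number of sessions remains open, as does the exact dependence on $C$ outside the range of Theorem 5.2.

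## A. Contributions over Existing Work

### A.1. Compared to Preference-Based Methods

The bounds of Zhan et al. (2024), Jia et al. (2025) and Ren & Xie (2026) multiply a coverage coefficient by the complexity of the reward class. Bound (3) replaces that complexity by $D_m(\alpha)$. Those works allow unknown dynamics and use different coverage conditions, so our results do not imply theirs. However, Theorem 5.1 shows that known dynamics, constant coverability and unlimited pooled demonstrations do not remove the complexity term. Its removal is due to the second episode.

### A.2. Compared to Learning from Unreliable Sources

Meister & Valiant (2018) let unreliable sources choose their reports jointly and adversarially, and they require reliable sources to share a ground truth. We assume instead that each source follows some policy independently across episodes. Two episodes then suffice for every $\alpha$, and the good sources need not agree.

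Recovering a mixture of $k$ sources requires $2k-1$ samples per source in general (Rabani et al., 2014). MPIL avoids this requirement because it never recovers the mixture.

## B. Proof

### B.1. Proof of Lemma 4.2

*Proof.* Condition on $(\tau,\tau')$. Let $\delta=r(\tau)-r(\tau')\in[-1,1]$, and let $p$ be the probability that $\tau$ is preferred. The first $k$ answers all favor $\tau$ with probability $p^k$. Therefore

$$\mathbb EZ=\sum_{k\ge1}\frac{p^k-(1-p)^k}{k}=\log\frac p{1-p}=\delta,\qquad \mathbb EJ=\frac p{1-p}+\frac{1-p}p=2\cosh\delta<3.1 .$$

The probe uses $J+1$ queries. By Cauchy-Schwarz, $Z^2\le J\sum_kk^{-2}\le1.65J$, so $\mathbb E[Z^2\mid\tau,\tau']\le6$.

Let $\rho_h=v(h,s_h,a_h)/\nu(h,s_h,a_h)$. Since $\beta$ is Markov, the conditional mean of $\rho_h$ given the history up to $s_h$ is $\bar\rho_h=v(h,s_h)/\nu(h,s_h)$. Thus $\psi_v$ is a sum of martingale differences. It follows that $\mathbb E\psi_v=0$ and

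$$\mathbb E\psi_v^2\le\sum_h\mathbb E\rho_h^2=\sum_xv(x)^2/\nu(x).$$

This proves the second-moment bound.

Now let $v=d^\pi$, and let $Q_h^\beta$ and $A_h^\beta$ be the action-value and advantage functions of $\beta$. Neither $r(\tau')$ nor the rewards before step $h$ correlate with $\rho_h-\bar\rho_h$. Hence

$$\mathbb E[Z\psi_v]=\sum_h\mathbb E_\beta\big[(\rho_h-\bar\rho_h)Q_h^\beta(s_h,a_h)\big]=\sum_h\mathbb E_\beta\big[\rho_hA_h^\beta(s_h,a_h)\big]=\sum_h\mathbb E_\pi A_h^\beta(s_h,a_h).$$

The last sum equals $V^\pi-V^\beta$ by the performance difference lemma (Kakade & Langford, 2002). □

### B.2. Proof of Theorem 4.3

*Proof.* Write $C=C(\Lambda)\ge1$, $M=\mathbb E_\Lambda[d^\pi(d^\pi)^\top]$ and $W=\operatorname{diag}(\nu_0)$. The episodes of a session are independent given $\pi$, so $\mathbb E\hat M=M$. By (1),

$$\mathbb E\big\|W^{-1/2}(\hat M-M)W^{-1/2}\big\|_F^2\le\frac1N\,\mathbb E_\Lambda\Big(\sum_x\frac{d^\pi(x)}{\nu_0(x)}\Big)^2\le\frac{|\mathcal X|^2}N .$$

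By Markov's inequality, except with probability $|\mathcal X|^4/N$,

$$M\preceq\tilde M\preceq M+2W/|\mathcal X|.\tag{4}$$

The exceptional event contributes at most its probability to the bound. Fix sessions that satisfy (4).

Let $\mu=\mathbb E_\Lambda d^\pi$. Then $M_{xx}\le\mu(x)\max_{\pi\in\operatorname{supp}\Lambda} d^\pi(x)$. Comparing $\nu$ with $(\mu+\nu_0)/2$ gives

$$\sum_x\tilde M_{xx}/\nu(x)\le2C+4\le6C .$$

In particular, $\nu$ has full support. Let $\theta=\mathbb E\hat\theta$. Lemma 4.2 shows that $\langle\theta,d^\pi\rangle=V^\pi-V^\beta$ for all $\pi$, and that $\mathbb E[Z^2\phi\phi^\top]\preceq6\operatorname{diag}(\nu)^{-1}$. Thus $\xi=\hat\theta-\theta$ satisfies

$$\mathbb E[\xi^\top\tilde M\xi]\le\frac6n\sum_x\frac{\tilde M_{xx}}{\nu(x)}\le\frac{36C}n .$$

For every vector $v$, Cauchy-Schwarz gives

$$\langle v,d^{\pi^\circ}\rangle^2=\big(\mathbb E_\Lambda[u\langle v,d^\pi\rangle]\big)^2\le B^2v^\top Mv\le B^2v^\top\tilde Mv .$$

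So $d^{\pi^\circ}$ is feasible in Step 5. Every feasible $d$ has $|\langle\xi,d\rangle|\le B(\xi^\top\tilde M\xi)^{1/2}$. Consequently $V^{\pi^\circ}-V^{\hat\pi}\le2B(\xi^\top\tilde M\xi)^{1/2}$, and Jensen's inequality completes the proof. □

### B.3. Proof of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* The discrepancy depends on a population only through its first $q$ moment tensors. By Carathéodory's theorem, a bounded number of its atoms reproduce these tensors, without increasing coverability. So $\hat\Lambda$ exists by compactness. The expected number of queries is at most $5(2q+1)n\le25tn$.

**Estimation.** Condition on the sessions. For $\pi\in\operatorname{supp}\hat\Lambda$ we have $d^\pi\le w$, so (1) gives $\sum_xd^\pi(x)^2/\nu_w(x)\le C$. By Lemma 4.2, each group mean is unbiased for $V^\pi-V^\beta$ and has variance at most $\sigma^2=6C/n$.

If the median errs by more than $\lambda\sigma$, then so do $q+1$ of the groups. By Chebyshev's inequality, for $\lambda\ge2$ this has probability at most $\binom{2q+1}{q+1}\lambda^{-2q-2}\le(2/\lambda)^{2q}$. Integrating the tail gives

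$$\mathbb E\big|\hat A(\pi)-V^\pi+V^\beta\big|^q\le2(2\sigma)^q .$$

Averaging over $\hat\Lambda$ and applying Jensen's inequality gives $\mathbb E\operatorname{err}(r)\le3\sigma$.

**Transfer to the true population.** Fix $f\in\mathcal F$ and let

$$Y(\pi)=(V_f^\pi-V^\pi)-(V_f^\beta-V^\beta).$$

Since $\operatorname{disc}(\hat\Lambda)\le\operatorname{disc}(\Lambda)$, each of the first $q$ moments of $V_f^\pi-V^\pi$ differs by at most $2\operatorname{disc}(\Lambda)$ between the two populations. Also $|V_f^\beta-V^\beta|\le1$. The binomial theorem gives $\mathbb E_\Lambda Y^q\le\mathbb E_{\hat\Lambda}Y^q+2^{q+1}\operatorname{disc}(\Lambda)$. Set $\omega=2(2\operatorname{disc}(\Lambda))^{1/q}$. Because $q$ is even,

$$\|Y\|_{L^q(\Lambda)}\le\|Y\|_{L^q(\hat\Lambda)}+\omega\le\operatorname{err}(f)+\operatorname{err}(r)+\omega .$$

**Comparison.** By Definition 4.1 and Hölder's inequality, $Y(\pi^\circ)=\mathbb E_\Lambda[uY]\ge-B\|Y\|_{L^q(\Lambda)}$. Hence, for every $f\in\mathcal F$,

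$$V_f^{\pi^\circ}-V_f^\beta+B\operatorname{err}(f)\ge V^{\pi^\circ}-V^\beta-B\operatorname{err}(r)-B\omega .$$

The value of (2) is therefore at least the right-hand side. Taking $f=r$ shows that it is at most $V^{\hat\pi}-V^\beta+B\operatorname{err}(r)$. Thus

$$V^{\pi^\circ}-V^{\hat\pi}\le2B\operatorname{err}(r)+B\omega .$$

The bound follows by taking expectations, using $6\sqrt6<15$ and $\mathbb E\omega\le2(2\eta)^{1/q}$.

**Bounds on $\eta$.** Each product in the definition of $\operatorname{disc}$ lies in $[-1,1]$ and is unbiased for the corresponding moment of $\Lambda$. For finite $\mathcal F$, Hoeffding's maximal inequality gives the stated bound.

In general, $\|f-f'\|_\infty\le1$. So the deviation at order $j$ is at most the $\ell_1$ error of the empirical mean of $\mathbf 1_{\tau_{i,1}}\otimes\dots\otimes\mathbf 1_{\tau_{i,j}}$. This tensor has $|\mathcal X|^j$ entries and squared Euclidean norm $H^j$, so the expected error is at most $\sqrt{(H|\mathcal X|)^j/N}$. Sum over $j\le q$. □

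*Proof of Corollary 4.5.* Treat the state-action pairs at times $T,2T,\dots,qT$ as the episodes of a session. Given $\pi$, their joint law is within total variation $q\zeta$ of $(d^\pi)^{\otimes q}$. Each empirical moment therefore has bias at most $2q\zeta$, and its fluctuations obey the same bounds as before.

Let $\mathcal O$ be the polytope of stationary distributions. A probe now compares independent pairs $x,x'\sim\nu$ and uses $\psi_v=v(x)/\nu(x)$. Then $\mathbb E[Z\psi_{d^\pi}]=\langle r,d^\pi-\nu\rangle$ and $\mathbb E[Z^2\psi_v^2]\le6\sum_xv(x)^2/\nu(x)$, as in Lemma 4.2. The rest of the proof is unchanged. □

### B.4. Proof of Theorem 5.1

We need two lemmas. The first is a standard information bound.

**Lemma B.1.** *Let $H=1$. Let $g\in\{\pm1\}^k$ have a prior whose density with respect to the uniform distribution is at most $e^{\kappa}$. Suppose the session law does not depend on $g$, and each reward $r_g$ takes values in an interval of length $\Delta$. If the learner makes at most $Q$ queries in expectation, then the final posterior mean $y$ of $g$ satisfies*

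$$\mathbb E\|y\|_2^2\le Q\Delta^2/4+2\kappa .$$

*Proof.* An answer with log-odds $\delta$ has KL divergence at most $\delta^2/8\le\Delta^2/8$ from a fair coin. Compare the learner's observations with those it would obtain from fair coins. By the chain rule, their mutual information with $g$ is at most $Q\Delta^2/8$.

The expected divergence of the posterior from the uniform distribution is therefore at most $Q\Delta^2/8+\kappa$. This divergence is at least the sum of the divergences of the marginals, which is at least $\|y\|_2^2/2$ by Pinsker's inequality. □

The second lemma uses the duality argument of O'Donnell & Zhao (2018); see also Peled et al. (2011).

**Lemma B.2.** *Let $k\ge2t$ and $|a_1|,\dots,|a_t|\le(t/(11k))^t$. There is a random $\xi\in\{\pm1\}^k$ such that $\mathbb E\prod_{i\in T}\xi_i$ equals $a_j$ whenever $|T|=2j$ with $1\le j\le t$, and equals $0$ whenever $|T|$ is odd.*

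*Proof.* Every polynomial $P$ of degree at most $2t$ on the uniform cube satisfies $\|P\|_2\le e^{2t}\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). On these polynomials define $\Phi(P)=\sum_{j=1}^ta_j\sum_{|T|=2j}\hat P(T)$, where $\hat P(T)$ are the Fourier coefficients. Then

$$|\Phi(P)|\le\Big(\frac t{11k}\Big)^t\Big(\frac{ek}{2t}\Big)^t\|P\|_2\le\Big(\frac{e^3}{22}\Big)^t\|P\|_1\le\|P\|_1 .$$

By the Hahn-Banach theorem, $\Phi(P)=\mathbb E[\varphi P]$ for some $\varphi$ with $|\varphi|\le1$. Since $\Phi(1)=0$, we have $\mathbb E\varphi=0$. The density $1+(\varphi(\xi)+\varphi(-\xi))/2$ has the required moments. □

*Proof of Theorem 5.1.* Take $b$ equally likely states and actions $a\in\{\pm1\}$. Let $g$ be uniform on $\{\pm1\}^b$, and set $r_g(s,a)=\frac12+2\epsilon g_sa$. A demonstrator is indexed by $\xi\in\{\pm1\}^b$ and plays $g_s\xi_s$ in state $s$. The coverability is at most $2$.

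Suppose that any $m$ coordinates of $\xi$ are independent and uniform, and that $\Pr(\xi=\mathbf 1)\ge\alpha$. Then the session law does not depend on $g$, and $V_\alpha=\frac12+2\epsilon$. Lemma B.1 with $\Delta=4\epsilon$ gives

$$\mathbb EV^{\hat\pi}\le\tfrac12+2\epsilon\sqrt{\mathbb E\|y\|_2^2/b}\le\tfrac12+4\epsilon^2\sqrt{Q/b}.$$

Success therefore requires $Q\ge b/(16\epsilon^2)$. It remains to construct $\xi$. Let $t=\lfloor m/2\rfloor$.

- If $m=1$, take $\xi=\pm\mathbf 1$ with equal probability. This works for every $b$.
- If $t\ge1$ and $\alpha^{-1/t}\ge88$, take $b=\lfloor t\alpha^{-1/t}/44\rfloor$. Then $b\ge2t$ and $b\ge D_m(\alpha)/88$. Give probability $\alpha$ to each of $\pm\mathbf 1$. With the remaining probability, draw $\xi$ from Lemma B.2 with $a_j=-2\alpha/(1-2\alpha)$. This is allowed because $|a_j|\le4\alpha\le(t/(11b))^t$. All products of between $1$ and $2t+1$ distinct coordinates then have mean zero.
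- If $t\ge1$ and $\alpha^{-1/t}<88$, take $b=\lceil\log(1/\alpha)/\log88\rceil\le t$ and let $\xi$ be uniform. Then $2^{-b}\ge\alpha$ and $D_m(\alpha)\le b\alpha^{-1/b}\le88b$. □

### B.5. Proof of Theorem 5.2

*Proof.* Additional episodes can only help, so assume $m=2t+1$. Set

$$K=\lfloor C/2\rfloor,\quad\lambda=\log(2K)+3,\quad\gamma=12\lambda,\quad L=\lceil c_1\lambda^3\rceil,\quad I=2KL^2,\quad b=\Big\lfloor\frac{\alpha^{-1/t}}{33c_2\gamma^2}\Big\rfloor,\quad\Delta=\frac{8L\epsilon}{\gamma^2}.$$

The absolute constant $c_1$ is chosen so that $4K^2L^2e^{-L/(2\gamma^2)}\le1/24$ for all $K\ge1$. The absolute constant $c_2$ is chosen so that $2m(2e)^m\le c_2^t$ for all $t\ge1$. For small enough $c$, the hypotheses give $b\ge1$, $\Delta\le1$ and $\alpha\le1/4$.

**Step 1: a family of partitions.** A *signed partition* consists of $K$ vectors in $\{0,\pm1\}^{KL}$ with disjoint supports of size $L$. We claim that there are $I$ signed partitions $(v_{i,a})_{a\in[K]}$ such that

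$$\frac1I\sum_{i=1}^I\max_a|\langle v_{i,a},y\rangle|\le\lambda\max\Big\{1,\frac{\|y\|_2}{\sqrt K}\Big\}\qquad\text{for all }y\in[-1,1]^{KL}.\tag{5}$$

Draw the partitions and signs independently and uniformly. By scaling, it suffices to treat $\|y\|_2^2\le K$. For fixed such $y$, Maclaurin's inequality and the bound $\cosh y_z\le1+y_z^2$ give

$$\mathbb E\exp\max_a|\langle v_{i,a},y\rangle|\le2K\Big(\frac1{KL}\sum_z\cosh y_z\Big)^L\le2Ke .$$

So the left side of (5) exceeds $\lambda-1$ with probability at most $e^{-I}$. The grid of spacing $1/L$ in the cube has $(2L+1)^{KL}<e^I$ points. Hence some choice of partitions achieves the bound $\lambda-1$ at all grid points with $\|y\|_2^2\le K$. Rounding $y$ toward zero does not increase its norm and changes each inner product by at most $1$. This proves (5). Fix these partitions.

**Step 2: the instances.** Call $g'\in\{\pm1\}^{KL}$ *regular* if

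$$\max_{i,a}|\langle v_{i,a},g'\rangle|\le L/\gamma\qquad\text{and}\qquad\frac1{IK}\sum_{i,a}\langle v_{i,a},g'\rangle^2\ge L/2 .$$

For uniform $g'$, the first condition fails with probability at most $1/24$, by Hoeffding's inequality and the choice of $c_1$. The average in the second condition has mean $L$ and second moment at most $3L^2$. By the Paley-Zygmund inequality, that condition holds with probability at least $1/12$. So at least a $1/24$ fraction of vectors are regular.

Let $g=(g^1,\dots,g^b)$ consist of independent uniform regular vectors. The state is a uniform pair $(j,i)\in[b]\times[I]$, and we call $j$ its *group*. An action is a pair $(a,\sigma)\in[K]\times\{\pm1\}$. Every population has coverability at most $2K\le C$. Define

$$G(j,i,a,\sigma)=\frac{\sigma\gamma\langle v_{i,a},g^j\rangle}L\in[-1,1],\qquad r_g=\frac{1+\Delta G}2,\qquad\pi_\pm(a,\sigma\mid j,i)=\frac{1\pm G}{2K}.$$

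By regularity,

$$V^{\pi_+}\ge\frac12+\frac{\Delta\gamma^2}{4L}=\frac12+2\epsilon.\tag{6}$$

**Step 3: the population.** A *slot* for group $j$ holds a pair $(z,\xi)\in[KL]\times\{\pm1\}$. In state $(j,i)$, it prescribes the action $(a,\ \xi\,g^j_z\,v_{i,a}(z))$, where $a$ is the unique index with $v_{i,a}(z)\ne0$.

For $\ell\in[m]$, a *level-$\ell$ demonstrator* has $\ell$ slots for each group. In every episode it follows a freshly chosen uniform slot of the current group. The coordinates $z$ in its slots are independent and uniform. The signs $\xi$ are independent of the coordinates, and we now specify their law.

Let $\chi_\ell=\prod_{k\in[m]\setminus\{\ell\}}\ell/(\ell-k)$ be the Richardson extrapolation weights. By Lagrange interpolation, every polynomial $P$ of degree less than $m$ satisfies

$$\sum_{\ell=1}^m\chi_\ell P(1/\ell)=P(0).\tag{7}$$

Also $|\chi_\ell|=\binom{m-1}{\ell-1}\ell^{m-1}/(m-1)!\le(2e)^m/2$. Take the $b\ell$ signs to be the first coordinates of a vector from Lemma B.2 of length $bm$, with

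$$a_p=-\frac{2\alpha m}{1-2\alpha}\,\chi_\ell\,\gamma^{2p},\qquad p=1,\dots,t.$$

This is allowed because $|a_p|\le\alpha(c_2\gamma^2)^t\le(33b)^{-t}\le(t/(11bm))^t$.

The population gives probability $\alpha$ to each of $\pi_+$ and $\pi_-$, and probability $(1-2\alpha)/m$ to each level. In particular, $V_\alpha\ge V^{\pi_+}$.

**Step 4: the session law does not depend on $g$.** Condition on the $m$ states of a session, and fix a sequence of $m$ actions. We compute its probability.

Let $\Pi$ be a partition of the episodes in which each class lies within one group. Give each class an independent uniform pair $(z,\xi)$. Let $E$ be the event that these pairs prescribe the fixed actions. For $T\subseteq\Pi$, set

$$w(\Pi,T)=\mathbb E\Big[\mathbf 1_E\prod_{U\in T}\xi_U\Big].$$

The term $w(\Pi,\emptyset)$ does not depend on $g$, because each product $\xi g^j_z$ is a uniform sign independent of $z$.

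A level-$\ell$ demonstrator partitions the episodes according to the slot it uses. Suppose group $j$ contains $m_j$ episodes and $p_j$ classes of $\Pi$. Then $\Pi$ occurs with probability

$$P_\Pi(1/\ell)=\prod_{j:m_j\ge1}\frac{\ell(\ell-1)\cdots(\ell-p_j+1)}{\ell^{m_j}} .$$

Here $P_\Pi$ is a polynomial of degree less than $m$. Its value at $0$ is $1$ for the partition $\Pi_0$ into singletons, and $0$ for every other partition.

Expand the joint law of the signs in the used slots in its Fourier series. The probability of the fixed actions at level $\ell$ is

$$\sum_\Pi P_\Pi(1/\ell)\Big(w(\Pi,\emptyset)-\frac{2\alpha m\chi_\ell}{1-2\alpha}\sum_{\substack{\emptyset\ne T\subseteq\Pi\\|T|\text{ even}}}\gamma^{|T|}w(\Pi,T)\Big).$$

Multiply by $(1-2\alpha)/m$ and sum over $\ell$. By (7), the terms with $T\ne\emptyset$ add up to

$$-2\alpha\sum_{\substack{\emptyset\ne T\subseteq\Pi_0\\|T|\text{ even}}}\gamma^{|T|}w(\Pi_0,T).\tag{8}$$

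Next consider $\pi_\pm$. In state $(j,i)$, a uniform pair $(z,\xi)$ prescribes $(a,\sigma)$ with probability $1/(2K)$. The mean of $\xi$ times the indicator of this event is $\sigma\langle v_{i,a},g^j\rangle/(2KL)$. Therefore

$$\pi_\pm(a,\sigma\mid j,i)=\mathbb E\big[(1\pm\gamma\xi)\,\mathbf 1\{(z,\xi)\text{ prescribes }(a,\sigma)\}\big].$$

Multiplying over episodes, $\pi_\pm$ produces the fixed actions with probability $\sum_{T\subseteq\Pi_0}(\pm\gamma)^{|T|}w(\Pi_0,T)$. Add the two policies with weight $\alpha$ each. The odd terms cancel each other, and the nonempty even terms cancel (8). Only terms with $T=\emptyset$ remain, and these do not depend on $g$.

**Step 5: few queries do not suffice.** Suppose $Q\le4Kb/\Delta^2$. Lemma B.1 with $\kappa=b\log24$ shows that the posterior mean $y=(y^1,\dots,y^b)$ satisfies

$$\mathbb E\|y\|_2^2\le Kb+2b\log24<8Kb .$$

The posterior mean reward of $(a,\sigma)$ in state $(j,i)$ is $\frac12+\frac{\Delta\gamma}{2L}\sigma\langle v_{i,a},y^j\rangle$. By (5) and Jensen's inequality,

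$$\mathbb EV^{\hat\pi}\le\frac12+\frac{\Delta\gamma\lambda}{2L}\sqrt{1+\frac{\mathbb E\|y\|_2^2}{Kb}}<\frac12+\frac{3\Delta\gamma\lambda}{2L}=\frac12+\epsilon .$$

By (6), the learner falls short of $V_\alpha$ by more than $\epsilon$ for some $g$. Hence $Q^*\ge4Kb/\Delta^2$. The theorem follows because $K=\Theta(C)$, $b=\Theta(\alpha^{-1/t}/\log^2C)$ and $\Delta=\Theta(\epsilon\log C)$. □
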